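# A Complexity Dichotomy for Detectability, Opacity and A-Diagnosability of Modular Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the distribution of events among the modules determines the complexity of verifying a modular discrete event system. Weak (periodic) detectability, opacity and A-diagnosability are known to be EXPSPACE-complete in general and PSPACE-complete if no unobservable event is shared. We locate the boundary, under the usual assumptions that the modules and their composition are deadlock free and have no unobservable loops.

A cluster is a maximal set of modules connected by shared unobservable events. The width is the size of the largest cluster with at least two observable events. For every class of event distributions, weak (periodic) detectability is in PSPACE if and only if the width is bounded. It is EXPSPACE-complete if a member of width at least $k$ can be generated in time polynomial in $k$. For every fixed distribution of width $w\ge2$ and $n$-state modules, its nondeterministic space complexity is $\Theta(n^w)$. The same holds for opacity with at most $n$ explicitly listed secret states and, with a variant of the width, for A-diagnosability with unobservable faults. All lower bounds hold for deterministic modules. If the secret is given by a circuit, opacity has a third, coNEXP-complete, case.

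## 1 Introduction

A large discrete event system (DES) is usually specified as a parallel composition of small automata, called modules. The composition can be exponentially larger than its description, and verification becomes correspondingly harder. It is therefore useful to know which ways of connecting the modules cause this increase in complexity.

We consider three properties of partially observed systems. Weak detectability [20] asks whether the observations eventually identify the state along some trajectory. Opacity [18] asks whether an intruder can never be certain that the state is secret. A-diagnosability [23] asks whether every faulty trajectory has a continuation that reveals the fault.

For a single automaton, all three problems are PSPACE-complete [27, 6, 4]. For detectability and opacity this holds for deterministic automata with three events, while the case of one observable event is in NP or coNP [12, 2]. Conditional time lower bounds for opacity are given in [3]. For modular systems, Yin and Lafortune [26] proved that weak detectability is PSPACE-hard. Masopust and Yin [13] then proved that the three problems are EXPSPACE-complete, and PSPACE-complete if all unobservable events are private. In concurrency theory, hiding was already known to make the comparison of composed systems EXPSPACE-hard [24]; see also [16].

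The two results of [13] concern opposite extremes. The hardness proof uses nondeterministic modules and an unbounded number of shared unobservable events, distributed as the reduction requires. The polynomial-space algorithm allows no such event. To our knowledge, the cases in between have not been classified.

In this paper, we classify all *architectures*, that is, all choices of local alphabets and observable events. We assume that the modules and their composition are deadlock free and have no unobservable loops. The complexity is governed by the *width*, the largest number of modules that are connected by unobservable events and together have at least two observable events. Our contributions are the following.

1. On any class of architectures, weak (periodic) detectability is in PSPACE if and only if the width is bounded. No complexity-theoretic hypothesis is used.
2. The problem is EXPSPACE-complete on every class in which large width can be generated in polynomial time. In particular, it is EXPSPACE-complete for deterministic modules with three events in total, which is optimal, and for deterministic modules that share only one event.
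3. For each fixed architecture of width $w\ge2$, nondeterministic space $O(n^w)$ suffices and $o(n^w)$ does not, where $n$ bounds the number of states of a module.

We prove the same statements for opacity with listed secret states, where $n$ also bounds their number. With a variant of the width, we prove the corresponding statements for A-diagnosability with unobservable faults. For secrets given by circuits, we show that large groups of modules with one observable event make opacity coNEXP-complete.

The main new tool is a deadlock-free protocol that works in every sufficiently wide architecture. Modules transmit a bit by performing an event early or late, and the order of the observable events certifies that they agree on the bit without revealing it.

Several ingredients are borrowed. The encoding of computations is that of Meyer and Stockmeyer [14]. The idea of spreading a counter over the modules and the factorization of state estimates come from [13]. Deriving unconditional bounds for products of automata from the space hierarchy follows work on intersection non-emptiness; see Wehar [25].

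## 2 Preliminaries and Definitions

A *DES* is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ without marking. It generates the finite words $L(G)$ and the infinite words $L^\omega(G)$. It is *deterministic* if it has one initial state and at most one transition for each state and event. The projection $P$ erases the events outside the set $\Sigma_o$ of observable events, and $P(v)$ is the *observation* of $v$. For $o\in\Sigma_o^*$, the *estimate* $R_G(o)$ is the set of states reachable from $I$ by words with observation $o$.

For modules $G_i$ over alphabets $\Sigma_i$, the composition $G=G_1\|\cdots\|G_r$ is the accessible part of the product in which an event is performed jointly by all modules whose alphabets contain it [5]. We write $P_i$ for the projection to $\Sigma_i$. Thus $v\in L(G)$ if and only if $P_i(v)\in L(G_i)$ for all $i$.

We impose the two standing assumptions of [13] on every module and on the composition.

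- **(A1)** Every state has an outgoing transition.
- **(A2)** Every cycle contains an observable event.

They imply that every module has an observable event.

**Definition 1 (Architecture and width).** An *architecture* is a tuple $(\Sigma_1,\dots,\Sigma_r;\Sigma_o)$ with $\Sigma_i\cap\Sigma_o\neq\emptyset$ for all $i$. Two modules are adjacent if they share an unobservable event, and a *cluster* is a connected component of the resulting graph. A cluster is *unary* if its modules together have exactly one observable event. The *width* is the largest number of modules in a non-unary cluster, or $0$ if there is no such cluster.

Let $\mathcal C$ be a class of architectures. A problem *on* $\mathcal C$ is its restriction to instances whose architecture lies in $\mathcal C$; an algorithm has to be correct only on these instances. A parameter is *effectively unbounded* on $\mathcal C$ if, given $k$, a member of $\mathcal C$ with parameter at least $k$ can be computed in time polynomial in $k$. Throughout, $n$ bounds the number of states of each module.

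The class NEXP is nondeterministic exponential time. We use that nondeterministic space is closed under complement [10, 22]. We also use the resulting hierarchy theorem: for each $w\ge1$, some language in $\mathrm{NSPACE}(m^w)$ is not accepted in nondeterministic space $o(m^w)$.

## 3 Modular Detectability

**Definition 2 (Weak (periodic) detectability [20]).** A DES $G$ is *weakly detectable* if there are $n_0$ and $s\in L^\omega(G)$ such that $|R_G(P(t))|=1$ for all prefixes $t$ of $s$ with $|P(t)|>n_0$. It is *weakly periodically detectable* if there are $n_0$ and $s\in L^\omega(G)$ such that every prefix $t$ of $s$ extends to a prefix $tt'$ of $s$ with $|P(t')|<n_0$ and $|R_G(P(tt'))|=1$. The modular problems ask this of $G_1\|\cdots\|G_r$.

The first lemma gives the upper bounds. It shows that a unary cluster of any size can be replaced by a short counter. It does not use (A1).

**Lemma 3.** *Let $G$ consist of $r$ modules and have width $w$, and let $\theta\ge1$. There is a finite deterministic automaton $\mathrm{Obs}$ over $\Sigma_o$ whose state after $o$ determines whether $|R_G(o)|\le\theta$ and, if so, the set $R_G(o)$. Its states can be stored, updated and evaluated in space $O(rn^w)$ plus a polynomial in $\theta$, $\log n$ and the size of the architecture. For a fixed architecture, the space is $O(n^w+\theta\log^2n)$.*

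*Proof.* Let $G_K$ be the composition of a cluster $K$, and let $o_K$ be the restriction of $o$ to the events of $K$. Then
$$R_G(o)=\prod_K R_{G_K}(o_K).\tag{1}$$
The inclusion from left to right follows by projection. Conversely, words of the individual clusters can be merged along $o$, since their unobservable segments involve disjoint sets of modules.

For a non-unary cluster we store the estimate as a vector of at most $n^w$ bits. It is updated by marking successors and closing under unobservable events.

Consider a unary cluster with observable event $a$ and at most $N=n^r$ states, and put $X_t=R_{G_K}(a^t)$. Draw an edge from $x$ to $y$ if $y$ is reached from $x$ by $a$ followed by unobservable events. Delete the vertices not reachable from $X_0$. Then $X_t$ is the set of ends of walks of length $t$ from $X_0$.

The powers of an $N\times N$ Boolean matrix are periodic from exponent $(N-1)^2+1$ on. Their period is the least common multiple of the periods of the strongly connected components that contain a cycle [19]. If there are at most $\theta$ such components, this number is at most $N^\theta$. If there are more, then $|X_t|>\theta$ for all $t\ge N$, because each of them meets $X_t$.

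Let $\lambda$ be the least number in $[1,N^\theta]$ with $X_{N^2+\lambda}=X_{N^2}$, and let $\lambda=1$ if there is none. We represent $t$ by $t'=t$ if $t<N^2$, and by $t'=N^2+((t-N^2)\bmod\lambda)$ otherwise. Then either $X_{t'}=X_t$, or both sets have more than $\theta$ elements.

For $t\le N^2+N^\theta$, Savitch's recursion decides $x\in X_t$ in space $O(\theta\log^2N)$, apart from the evaluation of single transitions. Hence $\lambda$ can be computed, and $X_{t'}$ enumerated, in this space. By (1), the bit vectors and the counters $t'$ give the required information. ∎

We prepare the lower bounds in two steps. The first uses automata over a common alphabet and ignores the architecture.

**Lemma 4.** *Fix a one-tape nondeterministic Turing machine $M$. There is a constant $\ell'$ with the following property. Let $k\ge1$, and let $x$ be an input of length $m\ge1$ on which $M$ uses at most $(m+2)^k-2$ cells. In time polynomial in $m$ and $k$, one can construct deterministic automata $A_1,\dots,A_k$, with $O(m)$ states each, over an alphabet $\Gamma=\{0,1\}^\ell$ of size $O(k)$. Let $A$ be their product on all tuples of states, and let $\pi$ replace each letter by its first $\ell'$ bits. Then:*

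*(i) if $M$ does not accept $x$, then $\pi(L(A))=(\{0,1\}^{\ell'})^*$;*

*(ii) if $M$ accepts $x$, there is a nonempty word $y^*$ such that no word of $\pi^{-1}(y^*)$ can be read from any state of $A$.*

*For fixed $k$, the construction takes space $O(m\log m)$.*

*Proof.* Put $d=m+2$ and $S=d^k$. Write a configuration as $\#$ followed by $S-2$ cells. The scanned cell is represented by the instruction that $M$ performs next, or by a symbol $\mathit{acc}$ if $M$ is in its accepting state. Let $\Delta$ be the alphabet of these words and $\diamond$ a new symbol. We pad $\Delta$ so that $\Delta\cup\{\diamond\}$ can be identified with $\{0,1\}^{\ell'}$.

Let $I_0,\dots,I_{S-1}\subseteq\Delta$ describe, position by position, the initial configuration followed by $\#$. For $m<t<S-1$, the set $I_t$ contains only the blank. A fixed map $\mathrm{Next}\colon\Delta^3\to2^\Delta$ gives the possible next contents of a position from its present contents and those of its two neighbors. Call $z_0\cdots z_T$ *good* if

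- $z_t\in I_t$ for $t\le\min(T,S-1)$,
- $z_{t+S}\in\mathrm{Next}(z_tz_{t+1}z_{t+2})$ whenever $t+S\le T$, and
- $z_T=\mathit{acc}$.

As in [14], $M$ accepts $x$ if and only if a good word exists.

We define a nondeterministic automaton with a counter $c\in[0,S-1]$. Its control states are $\mathit{init}$, $\mathit{scan}$, $\mathit{last}$, $\mathit{err}$, and $[u]$ for $u\in\Delta\cup\Delta^2\cup\Delta^3$. It starts in $(\mathit{init},0)$. An incrementing transition requires $c<S-1$, and every other transition resets $c$ to $0$. The transitions under $z\in\Delta$ are:

- from $\mathit{init}$ to $\mathit{init}$, incrementing, and from $\mathit{init}$ to $\mathit{err}$ if $z\notin I_c$;
- from $\mathit{init}$ and $\mathit{scan}$ to $\mathit{scan}$, to $[z]$, and, if $z\neq\mathit{acc}$, to $\mathit{last}$;
- from $[u]$ to $[uz]$ if $|u|<3$, and to $[u]$ if $|u|=3$, both incrementing;
- from $[u]$ to $\mathit{err}$ if $|u|=3$, $c=S-1$ and $z\notin\mathrm{Next}(u)$;
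- from $\mathit{err}$ to $\mathit{err}$.

Under $\diamond$, there are transitions to $(\mathit{init},0)$ from $\mathit{err}$, from $\mathit{last}$, and from $(\mathit{init},0)$.

For $z\in\Delta^*$, the word $z\diamond$ can be read from the initial state exactly if $z$ is not good. Moreover, $\diamond$ always leads to the initial state. So every word can be read if there is no good word. If $z$ is good, then $y^*=\diamond z\diamond$ cannot be read from any state.

It remains to distribute this automaton. Write $c$ with $k$ digits in base $d$, and call a product of $k$ sets of digits a *box*. The condition $c<S-1$ splits into $k$ boxes according to the lowest digit different from $d-1$. On each of them, incrementing acts on every digit separately. The condition $z\notin I_c$ defines the union of a subset of $[0,m]$, which is a box, and at most two intervals. An interval is a union of at most $2k$ boxes.

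We thus obtain $O(k)$ rules, each of which tests and updates the digits separately. Encode a rule by the symbol it reads followed by its number. Let $A_i$ store the $i$th digit, and let $A_1$ also store the control state. On the code of a rule, each $A_i$ performs its part of the test and of the update. Unused codes have no transitions. ∎

The second step simulates $A$ inside a given cluster, say $K=\{1,\dots,k\}$ with $k\ge2$. We call module $1$ the *root* and choose an observable event $a$ of the root. Let $O$ be the set of observable events of $K$. Since $K$ is connected, its unobservable events can be listed as $e_1,\dots,e_h$ so that

$(*)$ $e_1\in\Sigma_1$, and every $e_j$ with $j>1$ belongs to some module together with some $e_{j'}$, $j'<j$.

Every module of $K$ has one of these events and an event of $O$. Put $U=e_1\cdots e_h$ and $\bar U=e_h\cdots e_1$, and let the word $V$ contain every event of $O$ once.

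A *test* is a pair of words $T(0),T(1)$. The *hidden test* of $e\in\{e_1,\dots,e_h\}$ is
$$T(1)=U\,e\,VV\,\bar U,\qquad T(0)=U\,VV\,e\,\bar U.$$
If $K$ is not unary, choose $b\in O\setminus\{a\}$ and put $Z=\bar UU\,b\,\bar UU$. The *public test*, whose tested event is $a$, is
$$T(1)=U\,a\,Z\,\bar U,\qquad T(0)=U\,Z\,a\,\bar U.$$

The *participants* of a test are the modules of $K$ that contain the tested event. The words $P_i(T(0))$ and $P_i(T(1))$ are the *branches* of module $i$. For a participant they have equal length and differ immediately after $P_i(U)$. For the other modules they coincide.

**Example 5.** Let $\Sigma_1=\{a,u\}$ and $\Sigma_2=\{b,u\}$, with $u$ unobservable. In the hidden test of $u$, module $1$ reads $uuaau$ or $uaauu$, and module $2$ reads $uubbu$ or $ubbuu$. If both take the same branch, the observation can be $abab$. If they take different branches, it is $bbaa$ or $aabb$. Hence the observation $abab$ proves that they agree, but does not reveal the branch.

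A *schedule* is an ultimately periodic sequence of tests whose period contains a hidden test. A *program* for module $i$ is a deterministic automaton over $\Sigma_i$ that goes through the schedule and reads one branch of each test, along the prefix tree of the two branches. Its state consists of its position and a finite memory. A participant thereby obtains an *outcome*, $0$ or $1$.

Depending on its memory at the start of a test, a participant may *veto*, that is, omit branch $1$. Branch $0$ is never omitted. Public tests may be declared *final*. A participant that completes branch $1$ of a final test *halts*: it enters a state that keeps its memory and whose only transition is a self-loop under $a$.

Let $H$ be the composition of programs for the modules of $K$, with a common schedule $T_1,T_2,\dots$. An *execution* of a test is a word whose projection to each module is a branch. It is *unanimous* if all participants have the same outcome. A *history* is a sequence of bits $\eta_1,\dots,\eta_t$ whose *canonical word* $T_1(\eta_1)\cdots T_t(\eta_t)$ belongs to $L(H)$.

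**Lemma 6.**

*(a) Every word of $L(H)$ is a prefix of a word $v_1\cdots v_ta^j\in L(H)$ in which $v_i$ is an execution of $T_i$. No module halts before $v_t$. If none halts in $v_t$, then $j=0$ and $T_{t+1}(0)$ can follow. Otherwise all participants of $T_t$ halt and exactly the powers of $a$ can follow. The programs and $H$ satisfy (A1) and (A2).*

*(b) An execution of a public test is unanimous. Its observation is $ab$ for outcome $1$ and $ba$ for outcome $0$. An execution of a hidden test has $2|O|$ observable events, and it is unanimous if its observation is $VV$.*

*(c) Let $v_1\cdots v_t$ be as in (a), and let $\eta$ be a history of length $t$ with the same outcomes of the public tests. Replace each $v_i$ that executes a hidden test, say of $e$, by $Ue\,P(v_i)\,\bar U$ if $\eta_i=1$ and by $U\,P(v_i)\,e\bar U$ if $\eta_i=0$. The result is in $L(H)$, has the same observation as $v_1\cdots v_t$, and has the same projections to the modules as the canonical word of $\eta$.*

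*Proof.* The words $T(0)$ and $T(1)$ consist of the same occurrences of events. Only the tested occurrence moves, and it does not pass another occurrence of the same event. Hence, before halting, modules that jointly perform an event are at the same occurrence of the schedule.

Every factor $\bar UU$ acts as a barrier. Suppose that some module reads an occurrence $x$ before its part of $\bar U$. Then it reads $x$ before some $e_j$ of $\bar U$. If $j>1$, then by $(*)$ some module reads this $e_j$ before an $e_{j'}$ of $\bar U$ with $j'<j$. By induction, the closing $e_1$ of $\bar U$ can occur only after $x$ and after the rest of $\bar U$. Symmetrically, the opening $e_1$ of $U$ precedes the rest of $U$ and every occurrence that some module reads after its part of $U$. The root reads these two occurrences of $e_1$ in order. So everything on the left of the barrier precedes everything on its right.

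(b) If a participant of a public test takes branch $1$, then the first barrier in $Z$ forces $a$ before $b$. If it takes branch $0$, the second barrier forces $b$ before $a$. Thus all participants take the same branch.

Now let a hidden test of $e$ have observation $VV$. A participant with outcome $1$ performs $e$ before an event of the first $V$. A participant with outcome $0$ performs $e$ after an event of the second $V$. These cannot both happen.

(a) Consecutive tests are separated by a barrier, so they are executed one after another. If one participant halts, then all participants are in branch $1$, by the argument for (b). The root halts with the last event of the test and refuses the next $e_1$. After that, exactly the self-loops under $a$ are possible.

To complete a test, perform its remaining occurrences in the order of $T(0)$. If the tested occurrence has not been performed, every module has so far read a prefix of branch $0$, which is always available. If it has been performed, the remaining occurrences have the same order in $T(0)$ and $T(1)$. In both cases, the first remaining occurrence is enabled in all modules that contain it. This also proves (A1) for $H$.

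The programs clearly satisfy (A1). Every cycle of program $i$ is a halting loop or contains $P_i(VV)\neq\varepsilon$. This gives (A2) for the programs, and hence for $H$.

(c) For a hidden test, $P(v_i)$ and $VV$ have the same projection to every module. So the new word has the same projections as the canonical word of $\eta$. ∎

We now give the programs that simulate deterministic automata $A_1,\dots,A_k$ over $\Gamma=\{0,1\}^\ell$, with product $A$. Module $i$ has a *register* holding a state of $A_i$ or $\bot$. The root may also hold $\top$. A module is *alarmed* if it holds $\bot$ or $\top$. To *fail* means to replace a state of $A_i$ by $\bot$; this has no effect on $\bot$ and $\top$.

A *round* has four steps, and only the register is kept from one round to the next.

1. **Data.** There are $\ell$ sweeps, each testing $e_1,\dots,e_h$. Each module takes its first outcome in sweep $t$ as the $t$th bit of a letter $\gamma$, and fails if another of its outcomes in that sweep differs. At the end, a module that is not alarmed applies $\gamma$ to its register, and fails if the transition is undefined.
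2. **Output.** There are $\ell'$ public tests, whose outcomes form the *output* of the round. The root fails if the output is not $\pi(\gamma)$.
3. **Alarm.** The events $e_h,\dots,e_1,e_1,\dots,e_h$ are tested. An alarmed participant vetoes, and a participant with outcome $0$ fails.
4. **Query.** There is one public test. The root vetoes if it holds $\bot$.

There are no other vetoes. Program $i$ has at most as many states as $A_i$, times a polynomial in $|\Gamma|$ and the size of the architecture.

**Lemma 7.** *Consider one or more consecutive rounds.*

*(a) Suppose that all tests are unanimous and that the root is not alarmed after Step 3 of the last round. Then the registers at the start form a state of $A$, and a word $\gamma$ with one letter per round can be read from this state. The outputs spell $\pi(\gamma)$, and the root holds the first component of the state reached.*

*(b) If all tests are unanimous and the root holds $\top$, then all other modules hold $\bot$ after Step 3.*

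*(c) Let the registers start in the initial state of $A$, and let $\gamma\in L(A)$. Then the outcomes $\gamma$ in Step 1, $\pi(\gamma)$ in Step 2 and $1$ in Step 3 cause no failure and no veto, not even in the queries. If instead the root holds $\top$, then outcome $0$ in all hidden tests and arbitrary outcomes in the public tests meet no veto.*

*Proof.* Suppose that some module is alarmed at the start of Step 3. It forces outcome $0$ in the test of one of its events $e_j$, which alarms all modules containing $e_j$. If $j>1$, then by $(*)$ one of them contains some $e_{j'}$ with $j'<j$, which is tested later in the descending sweep. Hence the root is alarmed after that sweep. In the same way, an alarmed root alarms all modules in the ascending sweep. This proves (b).

In (a), it follows that no module is alarmed at the start of the last Step 3. Alarms are permanent, so none was alarmed before. By unanimity and connectedness, all modules read the same letter in each round. All transitions were defined and all outputs matched. Part (c) is immediate from the programs. ∎

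The classification for detectability follows.

**Theorem 8.** *Let $\mathcal C$ be a class of architectures.*

*(a) Weak (periodic) modular detectability on $\mathcal C$ is in PSPACE if and only if the width is bounded on $\mathcal C$.*

*(b) If the width is effectively unbounded on $\mathcal C$, the problem is EXPSPACE-complete.*

*(c) For every fixed architecture of width $w\ge2$, the problem is decidable in nondeterministic space $O(n^w)$, and not in nondeterministic space $o(n^w)$.*

*The lower bounds hold for deterministic modules.*

*Proof.* **Upper bounds.** By (A2), every infinite trajectory has an infinite observation. By König's lemma, every infinite word over $\Sigma_o$ whose prefixes have nonempty estimates is such an observation.

Take $\mathrm{Obs}$ from Lemma 3 with $\theta=1$. Then $G$ is weakly detectable if and only if $\mathrm{Obs}$ has a reachable cycle on which all estimates are singletons. It is weakly periodically detectable if and only if some reachable cycle contains a singleton estimate. A nondeterministic search checks either condition while storing a constant number of states. This gives the upper bounds in all three parts.

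**The reduction.** Take an architecture with a non-unary cluster $K$ of size $k\ge2$. Let $M$, $x$ and $A_1,\dots,A_k$ be as in Lemma 4. The schedule consists of a preliminary test of $e_1$, without vetoes, followed by infinitely many rounds. All queries are final.

Each module $i\neq1$ of $K$ starts with the initial state of $A_i$. The root starts with $\top$, and replaces it by the initial state of $A_1$ on entering branch $1$ of the preliminary test.

A module outside $K$ has one state, with self-loops under all its observable events and no other transitions. These modules block no event of $K$, and add only self-loops under observable events outside $O$. Hence the whole system $G$ satisfies (A1) and (A2), and we may identify its states and estimates with those of $H$.

Let $q^*$ be the state in which the modules of $K$ containing $a$ have halted, the others are at the start of a round, the root holds $\top$, and all other registers hold $\bot$. We prove two claims.

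- **(Y)** If $M$ accepts $x$, then along some infinite trajectory the estimate is eventually always $\{q^*\}$.
- **(N)** If $M$ does not accept $x$, then every nonempty estimate has at least two states.

For (Y), take the history in which all hidden outcomes are $0$, the outputs spell $y^*$, and only the last query has outcome $1$. It exists by Lemma 7(c). If $v$ is its canonical word, then $va^\omega\in L^\omega(H)$.

Let $v'\in L(H)$ have observation $P(v)a^j$ with $j\ge1$. The number of observable events in each test is fixed. So, by Lemma 6(a) and (b), $v'$ completes the same tests as $v$, all unanimously and with the same public outcomes. By Lemmas 4(ii) and 7(a), the root is alarmed at the last query. This query has outcome $1$, so the root holds $\top$. By Lemma 7(b), $v'$ ends in $q^*$.

For (N), let $v\in L(H)$. By Lemma 6(a), extend $v$ to a word that ends with a complete round, possibly followed by halting loops. By Lemmas 4(i) and 7(c), there are two histories with the public outcomes of this word, one with preliminary outcome $0$ and one with preliminary outcome $1$. Lemma 6(c) yields corresponding words $v^0$ and $v^1$ with the same observation, to which we append the halting loops.

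Take the longest prefixes of $v^0$ and $v^1$ with observation $P(v)$. After the first, the root holds $\top$. The second begins with $Ue_1$, so after it the root does not hold $\top$. This proves (N).

Consequently, $G$ is weakly detectable if and only if it is weakly periodically detectable, and both hold if and only if $M$ accepts $x$.

**Lower bounds.** For (b), let $M$ decide a language of EXPSPACE in space $2^{q(m)}$, where $q$ is a polynomial. Generate an architecture of width $k\ge\max(2,q(m))$. Since $(m+2)^k-2\ge2^k$, the reduction applies, and it runs in polynomial time.

For (c), let $M$ accept, using at most $m^w$ cells, a language that is not accepted in nondeterministic space $o(m^w)$. Apply the reduction with $k=w$. The modules have $O(m)$ states, and the instance can be computed and stored in space $O(m\log m)=o(m^w)$. An algorithm using space $o(n^w)$ would therefore contradict the choice of $M$.

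For (a), suppose that the width is unbounded and that some algorithm on $\mathcal C$ uses space polynomial of degree $c\ge1$ in the input length. Fix a member of $\mathcal C$ of width $w>c$. On the instances just constructed, the algorithm uses space $O((m\log m)^c)=o(m^w)$, which is the same contradiction. ∎

The general case of [13] has effectively unbounded width, and its special case of private unobservable events has width at most one. The theorem also settles very sparse architectures.

**Corollary 9.** *Let $u$ and the $u_i$ be unobservable, and let all other events be observable. Weak (periodic) modular detectability of deterministic modules is EXPSPACE-complete for each of the following families:*

1. *$\Sigma_i=\{a,b,u\}$ for all $i$;*
2. *$\Sigma_1=\{a,u\}$ and $\Sigma_i=\{b,u\}$ for $i>1$;*
3. *$\Sigma_i=\{a_i,u\}$, where only one event is shared;*
4. *$\Sigma_i=\{u_{i-1},a_i,u_i\}$, where the modules form a line.*

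*With at most two events in total, or with only one observable event, the problem is in PSPACE even for nondeterministic modules.*

*Proof.* In each family, $r\ge2$ modules have width $r$. In the remaining cases the width is at most one. ∎

## 4 Modular Opacity

**Definition 10 (Opacity [18]).** A DES $G$ is *current-state opaque* with respect to a set $Q_S$ of secret states if no nonempty estimate is contained in $Q_S$. The modular problem asks this of $G_1\|\cdots\|G_r$.

The representation of $Q_S$ affects the complexity. We first let $Q_S$ be an explicit list of tuples.

**Theorem 11.** *Theorem 8 and Corollary 9 hold for modular opacity with listed secret states, where $n$ also bounds $|Q_S|$. The lower bounds hold for deterministic modules and one secret state.*

*Proof.* We may assume $Q_S\neq\emptyset$. Apply Lemma 3 with $\theta=|Q_S|$. The system is not opaque if and only if $\mathrm{Obs}$ can reach a state whose estimate is nonempty, has at most $\theta$ elements, and is contained in $Q_S$. For bounded width this is decidable in polynomial space. For a fixed architecture with $w\ge2$, the space is $O(n^w+n\log^2n)=O(n^w)$.

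For the lower bounds, use the reduction of Theorem 8 with $Q_S=\{q^*\}$. By (Y) and (N), the system is opaque if and only if $M$ does not accept $x$. All the space classes involved are closed under complement. ∎

Now let $Q_S$ be given by a Boolean circuit that takes a tuple of local states as input. Large unary clusters then form a separate case. This parallels the coNP-completeness of unary monolithic opacity [2] and the coNEXP-completeness of execution-time opacity of timed automata [7]. The encoding of assignments by residues is due to Stockmeyer and Meyer [21]; for its use with exponentially many variables, see [8, 9].

**Theorem 12.** *For modular opacity on $\mathcal C$ with the secret given by a circuit, the following hold.*

*(a) If the size of all clusters is bounded, the problem is in PSPACE.*

*(b) If the width is bounded, the problem is in coNEXP. If, in addition, the size of the largest cluster is effectively unbounded, it is coNEXP-complete.*

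*(c) If the width is effectively unbounded, it is EXPSPACE-complete.*

*The lower bounds hold for deterministic modules.*

*Proof.* For (a), and for membership in (c), store all factors of (1) as bit vectors and evaluate the circuit on each tuple of their product. Hardness in (c) follows from Theorem 11.

For membership in (b), put $N=n^r$. If some observation reveals the secret, then one of length less than $2^N$ does. Let $W$ be the deterministic automaton over $\Sigma_o$ that tracks the estimates of the non-unary clusters. It has at most $2^{rn^w}$ states.

Guess a state of $W$ and, for each transition of $W$, a multiplicity below $2^N$. Check by flow balance and connectivity that these describe a path from the initial state to the guessed state. The multiplicities determine how often each event occurs. From these numbers, compute the estimates of the unary clusters by repeated squaring of Boolean matrices. Finally, check that the product (1) is nonempty and secret. All this takes exponential time.

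For hardness, we reduce Succinct 3SAT, which is NEXP-complete [15], to non-opacity. An instance is a circuit that maps each $j\in\{0,1\}^g$ to a clause of three literals over variables numbered below $2^g$. By Ingham's theorem [11], there is a constant $c_0$ such that, for every $v\ge0$, the open interval
$$J_v=\big((v+c_0)^3,\,(v+c_0+1)^3\big)$$
contains a prime. These intervals are disjoint.

Consider a procedure that first guesses, bit by bit, an index $j$ and numbers $p_1,p_2,p_3$ of $O(g)$ bits. It then repeats a loop forever, maintaining the iteration number $t\ge1$ modulo each $p_i$. At the end of iteration $t$, it sets a flag to $1$ exactly if, for each $i=1,2,3$:

- $p_i$ is a prime in $J_v$, where $v$ is the variable of the $i$th literal of clause $j$, and
- this literal is false when $v$ is given the truth value of "$p_i$ divides $t$".

The formula is satisfiable if and only if there is $t\ge1$ at which the flag is $0$ for all guesses. Indeed, given a satisfying assignment, let $t$ be the product of all primes in the intervals of the true variables. Conversely, given $t$, choose a prime in each $J_v$ and make $v$ true if that prime divides $t$. A falsified clause would yield a guess with flag $1$.

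Primality is decidable in polynomial time [1]. So the loop can be written as a polynomially long sequence of NAND assignments to polynomially many bits, the last of which writes the flag.

Let a letter specify an instruction together with consistent values of the bits it reads and writes. There are polynomially many letters, and we encode them in binary. Let $A_1$ store the last instruction and the last bit written, and permit only letters of the next instruction. For each bit of the procedure, another automaton checks the values read from that bit and stores the value written to it.

Let $z$ be the state of $A_1$ after the last instruction of the loop has written $0$. The product $A$ generates words of every length. The formula is satisfiable if and only if, for some $\rho\ge1$, all words of $L(A)$ of length $\rho$ lead $A_1$ to $z$.

Generate an architecture with a cluster $K$ that has at least two modules, at least as many modules as we have automata, and more modules than the bound on the width. Then $K$ is unary. Add one-state automata permitting all letters until there are $|K|$ automata.

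Use rounds consisting of Step 1, Step 3 and a closing test of $e_1$ that has no vetoes and whose outcome is ignored. The registers start in the initial state of $A$, and the modules outside $K$ are as before. Since $V=a$, all tests are unanimous by Lemma 6(b). Lemma 7(a) and (c) hold for these rounds with the outputs and queries omitted.

Call a state secret if the root is between the two events $a$ of a closing test and holds $z$ or $\bot$. An estimate can contain a secret state only if the last observed $a$ is the first $a$ of the closing test of some round $\rho$. In that case the root is between the two events $a$ in all states of the estimate. Apart from $\bot$, its possible registers are exactly the states of $A_1$ reached by words of $L(A)$ of length $\rho$. Hence the system is not opaque if and only if the formula is satisfiable. ∎

## 5 Modular A-Diagnosability

In this section, the architecture also specifies a set $\Sigma_F$ of unobservable fault events. A word is *faulty* if it contains one of them. We use the logical form of A-diagnosability adopted in [13].

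**Definition 13 (A-diagnosability [23, 13]).** A DES $G$ is *A-diagnosable* if every faulty $s\in L(G)$ has an extension $st\in L(G)$ such that all words of $L(G)$ with observation $P(st)$ are faulty. The modular problem asks this of $G_1\|\cdots\|G_r$.

**Definition 14 (Fault width).** An *F-cluster* is a cluster of the architecture obtained by deleting the fault events. The *fault width* is the largest size of a non-unary F-cluster in which some module has a fault event, or $0$ if there is none.

**Theorem 15.** *Theorem 8 holds for modular A-diagnosability with the fault width in place of the width. The lower bounds hold for deterministic modules.*

*Proof.* Let $G^0$ be obtained from $G$ by deleting the fault events and their transitions. For $v\in L(G)$, all words with observation $P(v)$ are faulty if and only if $R_{G^0}(P(v))=\emptyset$. By (1), this means that the estimate of some F-cluster is empty. That cannot happen for an F-cluster without fault events, because it generates the projection of $v$.

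Apply Lemma 3, with $\theta=1$, to the remaining F-clusters of $G^0$. Add to the state of $\mathrm{Obs}$ the sets of states reached by the modules $G_i$ under $P_i(v)$, and a bit recording whether $v$ is faulty. Allowing only transitions that keep these sets nonempty gives a deterministic automaton that generates $L(G)$ and uses $O(rn)$ additional bits.

The system is not A-diagnosable if and only if this automaton has a reachable state, with the bit set, from which no empty estimate is reachable. Closure of nondeterministic space under complement gives the upper bounds.

For the lower bounds, let $K$ be a non-unary F-cluster of size $k\ge2$, and choose as its root a module with a fault event $f$. The events $e_1,\dots,e_h$ are now the unobservable non-fault events of $K$. Take the automata of Lemma 4 and a schedule consisting only of rounds, with no final tests. The registers start in the initial state of $A$, and the modules outside $K$ are as in Theorem 8.

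Give every module containing $f$ a new initial state. This state has the outgoing transitions of the old initial state and an additional transition under $f$. In the root, $f$ leads to the start of a round with register $\top$. In the other modules, it leads to the old initial state. There are no other fault transitions.

The modules remain deterministic, and (A1) and (A2) are preserved. The fault can occur only before the first $e_1$, and the root holds $\top$ exactly if it has occurred. Observable events outside $O$ are always enabled and do not affect $K$, so we disregard them.

Suppose that $M$ does not accept $x$. Extend any word of the system to the end of a round. By Lemmas 4(i) and 7(c), the system without the fault has a history with the same public outcomes. By Lemma 6(c), it has a word with the same observation. Thus every observation has a fault-free explanation. Since $f\in L(G)$, the system is not A-diagnosable.

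Suppose that $M$ accepts $x$, and let $s$ be faulty. Extend $s$ to the end of a round. Continue with the words $T(\eta)$ for further rounds in which all hidden outcomes are $0$, the outputs spell $y^*$, and the last query has outcome $1$. This is possible by Lemma 7(c), since the root holds $\top$.

Assume that a fault-free word has the same observation, and complete its last test. By Lemma 6, it executes these further rounds unanimously and with the same public outcomes. Lemma 4(ii) applies to every state of $A$, so by Lemma 7(a) the root is alarmed at the last query, whatever happened in earlier rounds. Without the fault it then holds $\bot$ and vetoes, contradicting outcome $1$.

Hence the system is A-diagnosable if and only if $M$ accepts $x$. The three lower bounds follow as in Theorem 8. ∎

Adding a private fault event to the first module of any family in Corollary 9 therefore makes A-diagnosability EXPSPACE-complete. In particular, four events in total suffice. With three events the fault width is at most one, and the problem is in PSPACE.

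## 6 Conclusion

For modules and compositions satisfying (A1) and (A2), we have determined exactly which classes of architectures admit polynomial-space verification of weak (periodic) detectability, of opacity with listed secrets, and of A-diagnosability with unobservable faults. In each case the criterion is one parameter computed from the alphabets. When this parameter is at least two, it is also the exact exponent of the nondeterministic space complexity of a fixed architecture. The number of shared unobservable events and the shape of the connections within a cluster do not affect the classification.

Our results do not cover modules without observable events, which become possible if (A1) and (A2) are required only of the composition. The exact deterministic space complexity of a fixed architecture also remains open, since Savitch's theorem [17] gives only $O(n^{2w})$.
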